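\documentclass[10pt]{amsart}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}

\begin{document}

\title[A sharp step-size threshold for monotone mappings]{A sharp step-size threshold for strong convergence to zeros of H\"older continuous monotone mappings in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Monotone mapping, H\"older continuity, Iterative regularization, Lyapunov function, Strong convergence}
\subjclass[2020]{47H05, 47J05, 47J25, 46B20}

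\begin{abstract}
Let $E$ be a smooth and uniformly convex real Banach space with duality mapping $J=J_p$. Aibinu and Mewomo studied the iteration $Jx_{n+1}=Jx_n-\lambda_n(Ax_n+\theta_n(Jx_n-Jx_1))$ for strongly monotone $A:E\to E^*$. We prove their theorem under weaker hypotheses, and we determine when strong monotonicity can be dropped for mappings that are $\nu$-H\"older continuous on bounded sets. If $E$ is $r$-uniformly convex and $p\le r$, the parameters $\lambda_n=(n+N)^{-a}$, $\theta_n=(n+N)^{-b}$, with $N$ large, give strong convergence to the generalized projection of $x_1$ onto $A^{-1}(0)$ whenever $a+b\le1$ and $0<b<a\min\{1,(1+\nu)/(r-1-\nu)\}$. This range is exact in $L_q$, $1<q<\infty$, with $r=\max\{2,q\}$. In particular, for Lipschitz mappings the Hilbert space range $b<a$ remains valid in $L_q$ if and only if $q\le4$. The main tool is a multiscale estimate of the accumulated discretization error.
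\end{abstract}

\maketitle

\section{Introduction}

Suppose first that $H$ is a real Hilbert space and that $A:H\to H$ is monotone, meaning that $\la x-y,Ax-Ay\ra\ge0$ for all $x,y\in H$. The equation
\begin{equation}\label{eq}
Au=0
\end{equation}
covers convex minimization, where $A$ is a gradient, as well as convex--concave saddle point problems. The proximal point algorithm (see Rockafellar \cite{Ro}) solves \eqref{eq} at the cost of one resolvent per step. Bruck \cite{Br74} avoided resolvents by using the explicit recursion $x_{n+1}=x_n-\lambda_n(Ax_n+\theta_n(x_n-x_1))$. He proved its strong convergence for suitably paired parameters, provided that $\{x_n\}$ and $\{Ax_n\}$ are bounded.

Now let $E$ be a smooth and uniformly convex real Banach space, and fix $p>1$. The generalized duality mapping $J=J_p:E\to E^*$ is determined by $\la x,Jx\ra=\|x\|^p$ and $\|Jx\|=\|x\|^{p-1}$. The choice $p=2$ gives the normalized duality mapping. We call a mapping $A:E\to E^*$
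\begin{itemize}
\item[(i)] \emph{monotone} if $\la x-y,Ax-Ay\ra\ge0$ for all $x,y$;
\item[(ii)] \emph{strongly monotone} if $\la x-y,Ax-Ay\ra\ge\eta\|x-y\|^p$ for some $\eta>0$ and all $x,y$;
\item[(iii)] \emph{bounded} if it maps bounded sets to bounded sets;
\item[(iv)] \emph{$\nu$-H\"older}, where $0<\nu\le1$, if on each ball $\|Ax-Ay\|\le L\|x-y\|^\nu$, with $L$ depending on the ball.
\end{itemize}
In this setting Bruck's recursion becomes
\begin{equation}\label{it}
x_{n+1}=J^{-1}\big(Jx_n-\lambda_n(Ax_n+\theta_n(Jx_n-Jx_1))\big),\qquad n\in\N,
\end{equation}
with $\lambda_n,\theta_n\in(0,1)$. Our starting point is the following statement.

\begin{theorem}\label{AMthm}
Aibinu and Mewomo \cite[Theorem 3.6]{AM}. Assume that $E$ is also uniformly smooth, that $A$ is bounded, strongly monotone and has a zero, and that $J+tA$ is onto for every $t>0$. Assume further that
\begin{itemize}
\item[(i)] $\theta_n$ decreases to $0$;
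\item[(ii)] $\sum\lambda_n\theta_n=\infty$;
\item[(iii)] $\theta_{n-1}/\theta_n-1=o(\lambda_n\theta_n)$ and $\sum\lambda_n^2<\infty$.
\end{itemize}
If the steps $\lambda_n$ are small enough, then \eqref{it} converges strongly to the zero of $A$.
\end{theorem}

Related results under strong monotonicity or variants of it are given by Aibinu, Thakur and Moyo \cite{ATM} and by Chidume, Nnakwe and Adamu \cite{CNA}. The term containing $\theta_n$, however, is designed for mappings that are merely monotone. To compare results for such mappings, consider the parameters
\begin{equation}\label{pow}
\lambda_n=(n+N)^{-a},\qquad\theta_n=(n+N)^{-b},\qquad a,b>0,\quad N\in\N.
\end{equation}
In Hilbert spaces the classical range is $b<a$, $a+b<1$, and this is also the prototype proposed in \cite{AM}. Recent rate estimates for Lipschitz mappings \cite{CZ,Ch} belong to the Hilbert setting. In Banach spaces, iterative regularization of bounded monotone mappings was developed by Alber and his collaborators \cite{AKL,AR}. Bello et al.\ \cite{Be} use Bruck's conditions in $L_q$, $1<q\le2$. Chidume and Idu \cite{CI} treat uniformly convex and uniformly smooth spaces under conditions involving the moduli of convexity; in $L_q$, $q\ge2$, these require $b\le a/q$ and $a+b<1/q$.

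The obstacle in $L_q$, $q>2$, is that $J^{-1}$ is only H\"older continuous. One step of \eqref{it} can raise the Lyapunov function by an amount of order $\lambda_n^{q/(q-1)}$, even when $A$ is linear. Adding up these worst cases leads to the restriction $b<a/(q-1)$.

Our purpose is to show that, for H\"older continuous $A$, the worst case cannot occur at most steps, and to find the true threshold. For $r\ge2$ and $0<\nu\le1$ put
\begin{equation}\label{kappa}
\kappa=\kappa(r,\nu)=\begin{cases}1,& r\le2(1+\nu),\\[1mm] \dfrac{1+\nu}{r-1-\nu},& r>2(1+\nu).\end{cases}
\end{equation}
Note that $\kappa>1/(r-1)$ whenever $r>2$. We prove three theorems.
\begin{itemize}
\item Theorem \ref{strong} contains Theorem \ref{AMthm}. It needs neither uniform smoothness nor the range condition, and it replaces (i)--(iii) by $\lambda_n\to0$, $\theta_n\to0$, $\sum\lambda_n=\infty$.
\item Theorem \ref{main}, the main result, removes strong monotonicity for $\nu$-H\"older mappings in every smooth and uniformly convex space. Condition (iii) is replaced by a single comparison of $\lambda_n$ with $\theta_n$. In $r$-uniformly convex spaces, with $p\le r$, it reads $\lambda_n^\kappa=o(\theta_n)$, up to a logarithm when $r=2(1+\nu)$.
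\item Theorem \ref{sharp} shows that the resulting range $b<\kappa a$, $a+b\le1$ is necessary as well as sufficient in $L_q$, for every $q\in(1,\infty)$ and every $\nu\in(0,1]$.
\end{itemize}

The new ingredients are Lemma \ref{key} and the example which shows that it is sharp. The dyadic refinement in that lemma is modelled on Young's estimate for Riemann--Stieltjes sums \cite{Yo}. Here the regularity of the path is not known in advance, and it is recovered from the very sums that are being estimated. The averaging step in Theorem \ref{main} adapts the ergodic argument of Bruck \cite{Br77}. That slow variation of the regularization parameter can be dispensed with was shown for flows in Hilbert space by Cominetti, Peypouquet and Sorin \cite{CPS}. The proof of Theorem \ref{strong} is a standard Lyapunov argument in the manner of \cite{Al,AR}. No result of \cite{AM} is used.

\section{Preliminaries}

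Throughout, $E\ne\{0\}$ is a smooth and uniformly convex real Banach space, $J=J_p$, and a prime denotes the conjugate exponent. The modulus of convexity of $E$ is
\[
\delta_E(\epsilon)=\inf\{1-\|x+y\|/2:\ \|x\|=\|y\|=1,\ \|x-y\|\ge\epsilon\}.
\]
For $r\ge2$, the space is \emph{$r$-uniformly convex} if $\delta_E(\epsilon)\ge c\epsilon^r$ for some $c>0$. The spaces $L_q$, $l_q$ and $W^m_q$, $1<q<\infty$, are smooth and $\max\{2,q\}$-uniformly convex.

The mapping $J$ is the G\^ateaux derivative of $\|\cdot\|^p/p$. It is a bijection, and $J^{-1}$ is the duality mapping of $E^*$ with exponent $p'$. Since $E^*$ is uniformly smooth, $J^{-1}$ is uniformly continuous on bounded sets (see Cioranescu \cite{Ci}). Set
\[
\psi(t)=\sup\{\|J^{-1}\xi-J^{-1}\zeta\|:\ \|\xi\|,\|\zeta\|\le1,\ \|\xi-\zeta\|\le t\}.
\]
This function is nondecreasing and subadditive, with $\psi(0+)=0$ and $\psi(1)\ge1$. Hence $\psi(t)\ge t/2$ on $(0,1]$. By homogeneity, for $B,M\ge1$,
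\begin{equation}\label{psi}
\|J^{-1}\xi-J^{-1}\zeta\|\le B^{p'-1}(M+1)\psi(t)\quad\text{if }\|\xi\|,\|\zeta\|\le B\text{ and }\|\xi-\zeta\|\le Mt.
\end{equation}

\begin{definition}
Our Lyapunov function is the Bregman distance
\[
\phi(y,x)=\tfrac1p\|y\|^p-\tfrac1p\|x\|^p-\la y-x,Jx\ra=\tfrac1p\|y\|^p-\la y,Jx\ra+\tfrac1{p'}\|x\|^p.
\]
For $p=2$ it is half of the functional of Alber \cite{Al}. If $Z\subset E$ is nonempty, closed and convex, the \emph{generalized projection} $\Pi_Zx$ is the minimizer of $\phi(\cdot,x)$ on $Z$.
\end{definition}

The function $\phi(\cdot,x)$ is nonnegative, continuous, strictly convex and coercive, so $\Pi_Zx$ is well defined. The sets $\{x:\phi(y,x)\le D\}$ are bounded. Expanding the definition gives
\begin{equation}\label{three}
\la x-y,Jx-Ju\ra=\phi(y,x)+\phi(x,u)-\phi(y,u).
\end{equation}
In particular $\la x-y,Jx-Jy\ra=\phi(y,x)+\phi(x,y)$. We shall use three known results.

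\begin{lemma}\label{Xu}
Xu \cite{Xu}. For each $R>0$ there is a continuous strictly increasing function $g$ with $g(0)=0$ such that $\phi(y,x)\ge g(\|x-y\|)$ whenever $\|x\|,\|y\|\le R$.
\end{lemma}

\begin{lemma}\label{XR}
Xu and Roach \cite[Theorem 1]{XR}. There is $K>0$ such that
\[
\la x-y,Jx-Jy\ra\ge K\rho^p\,\delta_E\big(\|x-y\|/(2\rho)\big)\quad\text{whenever }\rho:=\max\{\|x\|,\|y\|\}>0.
\]
Thus, if $E$ is $r$-uniformly convex and $p\le r$, then on each ball $\la x-y,Jx-Jy\ra\ge c\|x-y\|^r$ for some $c>0$.
\end{lemma}

\begin{lemma}\label{Minty}
Minty's lemma (see \cite{AR}). Let $A:E\to E^*$ be continuous and monotone. Then $Az=0$ if and only if $\la z-y,Ay\ra\le0$ for all $y\in E$. In particular, $A^{-1}(0)$ is closed and convex.
\end{lemma}

\section{Main Results}

For a sequence generated by \eqref{it} we write
\begin{gather*}
\xi_n=Jx_n,\qquad g_n=Ax_n+\theta_n(\xi_n-\xi_1),\qquad\alpha_n=\lambda_n\theta_n,\qquad T_n=\sum_{i<n}\lambda_i,\\
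d_n=\la x_{n+1}-x_n,\xi_{n+1}-\xi_n\ra\ge0.
\end{gather*}
Thus $\xi_{n+1}=\xi_n-\lambda_ng_n$. The number $d_n$ bounds the discretization error of the $n$th step. The letters $C$ and $c$ denote positive constants that may change from line to line.

\begin{definition}\label{gauge}
Let $0<\nu\le1$. An \emph{error gauge} is either of the following functions on $(0,1)$.
\begin{itemize}
\item[(a)] For arbitrary $E$ and $p$,
\[
\omega(t)=t\int_t^2\frac{\psi(s)^{1+\nu}}{s^2}\,ds.
\]
\item[(b)] If $E$ is $r$-uniformly convex and $p\le r$,
\[
\omega(t)=\begin{cases}t,&r<2(1+\nu),\\ t\log^2(e/t),&r=2(1+\nu),\\ t^{(1+\nu)/(r-1-\nu)},&r>2(1+\nu).\end{cases}
\]
\end{itemize}
In both cases $\omega(0+)=0$ and $\omega(t)\ge t/2$.
\end{definition}

\begin{lemma}\label{one}
For every $y\in E$ and $n\in\N$,
\begin{equation}\label{step}
\phi(y,x_{n+1})\le(1-\alpha_n)\phi(y,x_n)+\alpha_n\big(\phi(y,x_1)-\phi(x_n,x_1)\big)-\lambda_n\la x_n-y,Ax_n\ra+d_n.
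\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{three} with $x=x_n$, first for $u=x_{n+1}$ and then for $u=x_1$:
\begin{align*}
\phi(y,x_{n+1})&=\phi(y,x_n)-\lambda_n\la x_n-y,g_n\ra+\phi(x_n,x_{n+1}),\\
\la x_n-y,\xi_n-\xi_1\ra&=\phi(y,x_n)+\phi(x_n,x_1)-\phi(y,x_1).
\end{align*}
Insert the second identity into the first and use $\phi(x_n,x_{n+1})\le d_n$.
\end{proof}

The next lemma estimates the total error over a time interval of unit length. It requires neither monotonicity of $A$ nor any regularity of $\{\lambda_n\}$.

\begin{lemma}\label{key}
Let $A$ be $\nu$-H\"older, let $\omega$ be an error gauge and let $B>0$. There is a constant $C$, depending only on $E,p,A,\nu,\omega$ and $B$, with the following property. Suppose that $\{\theta_n\}$ is nonincreasing, that $W=\{m,\dots,l\}$ satisfies $T_l-T_m<1$, and that $x_1$ and $x_m,\dots,x_{l+1}$ have norm at most $B$. Then
\[
\sum_{n\in W}d_n\le C\omega(h),\qquad\text{where }h=\max_{n\in W}\lambda_n.
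\]
\end{lemma}

\begin{proof}
We have $\|g_n\|\le C$ for $n\in W$. A \emph{block} is a nonempty set $I=\{i,\dots,k\}\subset W$ of consecutive integers. For a block put
\[
|I|=\sum_{n\in I}\lambda_n,\qquad\Delta_I=x_{k+1}-x_i,\qquad g_I=\frac1{|I|}\sum_{n\in I}\lambda_ng_n,
\]
and
\begin{equation}\label{Q}
Q(I)=-\la\Delta_I,g_I\ra=\frac{\la x_{k+1}-x_i,\xi_{k+1}-\xi_i\ra}{|I|}\ge0.
\end{equation}
Let $Q^*(I)$ and $\osc(I)$ be the maxima of $Q(I')$ and of $\|\Delta_{I'}\|$, respectively, over all blocks $I'\subset I$. Finally, put $V(I)=|I|+\theta_i-\theta_k$. The sum of $V(I)$ over any family of disjoint blocks is at most $3$.

\smallskip
\noindent\emph{Step 1: splitting a block.} For $n,n'\in I$ we have
\[
g_n-g_{n'}=Ax_n-Ax_{n'}+\theta_n(\xi_n-\xi_{n'})+(\theta_n-\theta_{n'})(\xi_{n'}-\xi_1),
\]
so $\|g_n-g_{n'}\|\le C(\osc(I)^\nu+V(I))$. By averaging, $\|g_I-g_{I'}\|$ obeys the same bound for every block $I'\subset I$.

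Let $I$ be the disjoint union of two blocks $I_1,I_2$. Choose blocks $I_1'\subset I_1$ and $I_2'\subset I_2$ at which $Q^*(I_1)$ and $Q^*(I_2)$ are attained. Complete them to a partition $\mathcal P$ of $I$ into at most five blocks. Since $\sum_{I'\in\mathcal P}\Delta_{I'}=\Delta_I$,
\[
\sum_{I'\in\mathcal P}Q(I')=Q(I)+\sum_{I'\in\mathcal P}\la\Delta_{I'},g_I-g_{I'}\ra.
\]
Every term on the left is nonnegative. Therefore
\begin{equation}\label{split}
Q^*(I_1)+Q^*(I_2)\le Q^*(I)+C\osc(I)^{1+\nu}+C\osc(I)V(I).
\end{equation}

\noindent\emph{Step 2: dyadic partitions.} Define $j_0\ge0$ by $2^{-j_0-1}<h\le2^{-j_0}$. For $0\le j\le j_0$, let $\mathcal D_j$ consist of the nonempty sets among
\[
\{n\in W:\ k2^{-j}\le T_n-T_m<(k+1)2^{-j}\},\qquad0\le k<2^j.
\]
This is a partition of $W$ into at most $2^j$ blocks, each with $|I|\le2^{-j}+h\le2^{1-j}$. For $j<j_0$, every member of $\mathcal D_j$ is a union of one or two members of $\mathcal D_{j+1}$. Put $S_j=\sum_{I\in\mathcal D_j}Q^*(I)$. Then $S_0\le C$, and \eqref{split} gives
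\begin{equation}\label{rec}
S_{j+1}\le S_j+C\sum_{I\in\mathcal D_j}\osc(I)^{1+\nu}+C\max_{I\in\mathcal D_j}\osc(I),\qquad j<j_0.
\end{equation}
Moreover $d_n=\lambda_nQ(\{n\})$, so
\begin{equation}\label{fin}
\sum_{n\in W}d_n\le\sum_{I\in\mathcal D_{j_0}}|I|\,Q^*(I)\le4hS_{j_0}.
\end{equation}

\noindent\emph{Step 3: the gauge} (a). By \eqref{psi}, $\osc(I)\le C\psi(2^{-j})$ for $I\in\mathcal D_j$. Since $2^j\psi(2^{-j})^\nu\ge1/2$, inequality \eqref{rec} yields
\[
S_{j_0}\le C\sum_{j=0}^{j_0}2^j\psi(2^{-j})^{1+\nu}\le2C\int_h^2\frac{\psi(s)^{1+\nu}}{s^2}\,ds.
\]
Together with \eqref{fin}, this is the assertion.

\smallskip
\noindent\emph{Step 4: the gauge} (b). By \eqref{Q} and Lemma \ref{XR},
\begin{equation}\label{back}
\osc(I)^r\le C|I|\,Q^*(I).
\end{equation}
Since $Q^*(I)\le C\osc(I)$, it follows that $\osc(I)\le C2^{-j/(r-1)}$ for $I\in\mathcal D_j$. Put $\gamma=(1+\nu)/r\le1$. By \eqref{back} and the concavity of $t^\gamma$,
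\[
\sum_{I\in\mathcal D_j}\osc(I)^{1+\nu}\le C2^{-j\gamma}\sum_{I\in\mathcal D_j}Q^*(I)^\gamma\le C2^{j(1-2\gamma)}S_j^\gamma.
\]
Hence $U_j=1+S_j$ satisfies
\[
U_{j+1}\le U_j+\epsilon_jU_j^\gamma,\qquad\epsilon_j=C\big(2^{j(1-2\gamma)}+2^{-j/(r-1)}\big).
\]
If $\gamma>1/2$, then $\sum_{j\ge0}\epsilon_j<\infty$ and $U_{j+1}\le(1+\epsilon_j)U_j$, so $U_{j_0}\le C$. If $\gamma\le1/2$, the concavity of $t^{1-\gamma}$ gives $U_{j+1}^{1-\gamma}\le U_j^{1-\gamma}+\epsilon_j$. Consequently
\[
U_{j_0}\le C(1+j_0)^2\quad\text{if }\gamma=\tfrac12,\qquad U_{j_0}\le Ch^{-(1-2\gamma)/(1-\gamma)}\quad\text{if }\gamma<\tfrac12.
\]
As $1-\frac{1-2\gamma}{1-\gamma}=\frac{1+\nu}{r-1-\nu}$, inequality \eqref{fin} completes the proof in all three cases.
\end{proof}

We first deal with the mappings of Theorem \ref{AMthm}. If $A$ is strongly monotone and $Ax^*=0$, then \eqref{Phi} below holds with $\Phi(t)=\eta t^p$. Thus the following theorem contains Theorem \ref{AMthm}.

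\begin{theorem}\label{strong}
Let $E$ be a smooth and uniformly convex real Banach space and let $A:E\to E^*$ be bounded. Suppose that, for some $x^*\in E$,
\begin{equation}\label{Phi}
\la x-x^*,Ax\ra\ge\Phi(\|x-x^*\|)\quad\text{for all }x\in E,
\end{equation}
where $\Phi:[0,\infty)\to[0,\infty)$ is nondecreasing and positive on $(0,\infty)$. For every $R>0$ there is $\epsilon_0>0$ such that \eqref{it} converges strongly to $x^*$ whenever $\|x_1\|\le R$ and
\begin{itemize}
\item[(i)] $0\le\theta_n<1$ and $\theta_n\to0$;
\item[(ii)] $0<\lambda_n\le\epsilon_0$, $\lambda_n\to0$ and $\sum\lambda_n=\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\phi_n=\phi(x^*,x_n)$ and $D=2+\sup_{\|u\|\le R}\phi(x^*,u)$.

\smallskip
\noindent{\bf Part 1: Boundedness.} By \eqref{three} and \eqref{psi}, there is $C$, independent of the parameters, such that $\phi_n\le D$ implies $\phi_n\le C\|x_n-x^*\|$ and $d_n\le C\lambda_n\psi(\lambda_n)$. In that case \eqref{step} gives
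\begin{equation}\label{sm}
\phi_{n+1}\le(1-\alpha_n)\phi_n+\alpha_n\phi_1+\lambda_n\big(C\psi(\lambda_n)-\Phi(\phi_n/C)\big).
\end{equation}
Choose $\epsilon_0\in(0,1)$ with $C\psi(\epsilon_0)\le\min\{1,\Phi(1/C)\}$. If $\phi_n\le1$, then $\phi_{n+1}\le\phi_1+2\le D$. If $1<\phi_n\le D$, then $\phi_{n+1}\le\max\{\phi_n,\phi_1\}\le D$. So $\phi_n\le D$ and \eqref{sm} hold for all $n$.

\smallskip
\noindent{\bf Part 2: Convergence.} Let $\epsilon>0$. For all large $n$, \eqref{sm} shows that $\phi_{n+1}\le\phi_n+\epsilon$, and that $\phi_{n+1}\le\phi_n-\frac12\lambda_n\Phi(\epsilon/C)$ if $\phi_n\ge\epsilon$. Since $\sum\lambda_n=\infty$, we have $\phi_n<\epsilon$ for some such $n$, and $\phi_n\le2\epsilon$ from then on. Hence $\phi_n\to0$, and $x_n\to x^*$ by Lemma \ref{Xu}.
\end{proof}

We now remove strong monotonicity.

\begin{theorem}\label{main}
Let $E$ be a smooth and uniformly convex real Banach space. Let $A:E\to E^*$ be monotone and $\nu$-H\"older, with $Z=A^{-1}(0)\ne\emptyset$, and let $\omega$ be an error gauge. For every $R>0$ there is $\epsilon_0>0$ with the following property. If $\|x_1\|\le R$ and the sequences $\{\lambda_n\},\{\theta_n\}\subset(0,1)$ satisfy
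\begin{itemize}
\item[(i)] $\{\theta_n\}$ is nonincreasing and tends to $0$;
\item[(ii)] $\sum\lambda_n\theta_n=\infty$;
\item[(iii)] $\omega(\lambda_n)/\theta_n\to0$, and $\omega(\lambda_n)\le\epsilon_0\theta_n$ for all $n$,
\end{itemize}
then the sequence \eqref{it} converges strongly to $\Pi_Zx_1$.
\end{theorem}

\begin{proof}
We take $\epsilon_0\le1/4$, so that $\lambda_n\le1/2$. Put $P_n=\prod_{i<n}(1-\alpha_i)^{-1}$. Then $P_1=1$, $P_{n+1}-P_n=\alpha_nP_{n+1}$, and $P_n\to\infty$ by (ii). Define
\[
z_n=\frac1{P_{n+1}-1}\sum_{i=1}^n(P_{i+1}-P_i)x_i,\qquad\mathcal E_n=\frac1{P_{n+1}}\sum_{i=1}^nP_{i+1}d_i.
\]
For $y\in Z$ we have $\la x_i-y,Ax_i\ra\ge0$. Multiply \eqref{step}, at the index $i$, by $P_{i+1}$ and sum over $i\le n$. Using the convexity of $\phi(\cdot,x_1)$, we obtain
\begin{equation}\label{sum}
\phi(y,x_{n+1})\le\phi(y,x_1)-(1-P_{n+1}^{-1})\,\phi(z_n,x_1)+\mathcal E_n,\qquad y\in Z.
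\end{equation}

\noindent{\bf Part 1: The sequence is bounded and $\mathcal E_n\to0$.} Fix $y_0\in Z$ and set
\[
\Omega=\Big\{x:\ \phi(y_0,x)\le1+\sup_{\|u\|\le R}\phi(y_0,u)\Big\}.
\]
The set $\Omega$ is bounded and contains $x_1$. As $A$ is bounded, there is $B$, independent of the parameters, such that $x_n\in\Omega$ implies $\|x_n\|,\|x_{n+1}\|\le B$.

For $k\ge0$, let $n_k$ be the first index with $T_{n_k}\ge k$, and let $W_k=\{n_k,\dots,n_{k+1}-1\}$. Since $k\le T_{n_k}<k+\frac12$, we have $\frac12\le\sum_{i\in W_k}\lambda_i\le\frac32$. Write $G_k=P_{n_k}$ and $G_{-1}=0$. The inequality $(1-\alpha)^{-1}\le e^{2\alpha}$ on $[0,\frac12]$ gives $G_{k+1}\le e^3G_k$. For $k\ge1$, condition (i) gives
\[
G_k-G_{k-1}=\sum_{i\in W_{k-1}}\lambda_i\theta_iP_{i+1}\ge\tfrac12\theta_{n_k}G_{k-1}.
\]
Hence
\begin{equation}\label{G}
\theta_{n_k}G_k\le2e^3(G_k-G_{k-1}),
\end{equation}
and this is trivially true for $k=0$ as well.

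Suppose that $x_1,\dots,x_n\in\Omega$ and $n\in W_k$. Lemma \ref{key}, applied to the sets $W_j\cap[1,n]$ with $j\le k$, yields
\begin{equation}\label{E1}
\mathcal E_n\le\frac C{G_k}\sum_{j=0}^kG_j\omega_j,\qquad\omega_j:=\max_{i\in W_j}\omega(\lambda_i).
\end{equation}
Let $\rho_j=\max_{i\in W_j}\omega(\lambda_i)/\theta_i$. Then $\omega_j\le\rho_j\theta_{n_j}$, so by \eqref{G}
\begin{equation}\label{E2}
\mathcal E_n\le\frac{C_1}{G_k}\sum_{j=0}^k\rho_j(G_j-G_{j-1})\le C_1\epsilon_0,
\end{equation}
where $C_1$ does not depend on the parameters. Take $\epsilon_0=\min\{1/4,1/C_1\}$. Then \eqref{sum} with $y=y_0$ shows that $x_{n+1}\in\Omega$. By induction, the whole sequence lies in $\Omega$ and \eqref{E2} holds for every $n$. Since $\rho_j\to0$ and $G_k\to\infty$, it follows that $\mathcal E_n\to0$.

\smallskip
\noindent{\bf Part 2: Convergence.} We first show that the weak cluster points of $\{z_n\}$ are zeros of $A$. Let $y\in E$ be arbitrary and put $a_i=P_i\phi(y,x_i)\ge0$. By monotonicity and \eqref{step},
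\[
\lambda_iP_{i+1}\la x_i-y,Ay\ra\le a_i-a_{i+1}+(P_{i+1}-P_i)\phi(y,x_1)+P_{i+1}d_i.
\]
Multiply by $\theta_i$ and sum over $i\le n$. Since $\{\theta_i\}$ is nonincreasing, $\sum_{i\le n}\theta_i(a_i-a_{i+1})\le\theta_1a_1$. Thus
\[
(P_{n+1}-1)\la z_n-y,Ay\ra\le\phi(y,x_1)\Big(1+\sum_{i=1}^n\theta_i(P_{i+1}-P_i)\Big)+P_{n+1}\mathcal E_n.
\]
The right side is $o(P_{n+1})$, because $\theta_i\to0$ and $\mathcal E_n\to0$. So every weak cluster point $z$ of $\{z_n\}$ satisfies $\la z-y,Ay\ra\le0$ for all $y$, and $z\in Z$ by Lemma \ref{Minty}.

Let $x^*=\Pi_Zx_1$. The sequence $\{z_n\}$ is bounded, $E$ is reflexive, and $\phi(\cdot,x_1)$ is weakly lower semicontinuous. Therefore
\[
\liminf_{n\to\infty}\phi(z_n,x_1)\ge\min_{z\in Z}\phi(z,x_1)=\phi(x^*,x_1).
\]
Now \eqref{sum} with $y=x^*$ gives $\phi(x^*,x_{n+1})\to0$, and $x_n\to x^*$ by Lemma \ref{Xu}.
\end{proof}

The next theorem shows that the exponent in Definition \ref{gauge}(b) cannot be increased for any $r$, $\nu$ or $p\le r$.

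\begin{theorem}\label{sharp}
Let $1<q<\infty$ and let $E=L_q(\mu)$ have dimension at least $3$. Let $r=\max\{2,q\}$, $1<p\le r$, $0<\nu\le1$, and let $\kappa$ be given by \eqref{kappa}. For $a,b>0$ the following are equivalent.
\begin{itemize}
\item[(i)] For every monotone $\nu$-H\"older mapping $A:E\to E^*$ with $Z=A^{-1}(0)\ne\emptyset$ and every $R>0$, there is $N_0$ such that \eqref{it}, with the parameters \eqref{pow}, converges strongly to $\Pi_Zx_1$ whenever $N\ge N_0$ and $\|x_1\|\le R$.
\item[(ii)] $a+b\le1$ and $b<\kappa a$.
\end{itemize}
Moreover, if $\kappa<1$, $a+b\le1$ and $b>\kappa a$, there is a mapping $A$ as in \textup{(i)} such that, for every large $N$, the sequence \eqref{it} is unbounded for some $x_1$ with $\|x_1\|\le2^{p'-1}$.
\end{theorem}

\begin{proof}
If (ii) holds and $\omega$ is the gauge (b), then $\omega(n^{-a})n^b\to0$. So Theorem \ref{main} applies for all large $N$, and (i) follows.

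Suppose that (ii) fails. Then at least one of the two cases below occurs. Choose disjointly supported unit vectors $u_1,u_2,u_3\in E$ and put $u_i^*=Ju_i$. These two systems are biorthogonal, and they span isometric copies of $l_q^3$ and $l_{q'}^3$.

\smallskip
\noindent{\bf Part 1: The case where $a+b>1$ or $b\ge a$.} Let
\[
F=\{c_1u_1^*+c_2u_2^*+c_3u_3^*:\ c_1+c_2+c_3=0\},
\]
let $f_1,f_2$ be a basis of $F$, and for $L>0$ put
\[
Ax=L\big(\la x,f_1\ra f_2-\la x,f_2\ra f_1\big).
\]
This mapping is bounded and linear, and $\la x,Ax\ra=0$. So it is monotone and $\nu$-H\"older. Its zeros are the vectors annihilated by $F$. Take $\xi_1\in F$ of norm one. Then $\Pi_Zx_1=0$, and $\xi_n\in F$ for all $n$. It suffices to show that $\|\xi_n\|\ge1/2$ for all $n$ when $N$ is large.

If $x_n\ne0$, pairing $\xi_{n+1}$ with $x_n/\|x_n\|$ gives $\|\xi_{n+1}\|\ge(1-\alpha_n)\|\xi_n\|-\alpha_n$. Hence
\begin{equation}\label{drop}
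\min\{1,\|\xi_{n+1}\|\}\ge\min\{1,\|\xi_n\|\}-2\alpha_n.
\end{equation}
If $a+b>1$, then $\sum\alpha_n\le1/4$ for large $N$, and the claim follows.

Now let $b\ge a$, so that $\alpha_n\le\lambda_n^2$. The function $H=\|\cdot\|^{q'}$ satisfies
\begin{equation}\label{H}
H(\xi+\zeta)\ge H(\xi)+\la\nabla H(\xi),\zeta\ra+c\|\zeta\|^2\qquad(\xi,\zeta\in F,\ \tfrac12\le\|\xi\|\le1,\ \|\zeta\|\le\tfrac14).
\end{equation}
For $q'\le2$ this holds because $|t|^{q'}$ is strongly convex on bounded intervals. For $q'>2$, the Hessian form is, in coordinates, $q'(q'-1)\sum_i|\xi^{(i)}|^{q'-2}|\zeta^{(i)}|^2$. It is positive for nonzero $\xi,\zeta\in F$, since each of these vectors has at least two nonzero coordinates. Compactness then gives \eqref{H}.

As a functional on $E^*$, the vector $x_n$ attains its norm on $F$. Hence $\|Ax_n\|\ge c_0L\|x_n\|$, where $c_0>0$ depends only on $f_1,f_2$. Suppose that $\frac12\le\|\xi_n\|\le1$. Then $\|g_n\|\ge c_0L2^{1-p'}-2$, and we fix $L$ so large that this forces $c\|g_n\|^2\ge2q'$. For large $N$ we also have $\lambda_n\|g_n\|\le1/4$. The gradient $\nabla H(\xi_n)$ is a positive multiple of $x_n$ of norm at most $q'$. So \eqref{H} gives
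\[
H(\xi_{n+1})-H(\xi_n)\ge-2q'\alpha_n+c\lambda_n^2\|g_n\|^2\ge0.
\]
If instead $\|\xi_n\|>1$, then $\|\xi_{n+1}\|\ge1/2$ for large $N$ by \eqref{drop}. The claim follows by induction.

\smallskip
\noindent{\bf Part 2: The case where $\kappa<1$, $a+b\le1$ and $b\ge\kappa a$.} Here $q=r>2(1+\nu)$. We construct an orbit in which one coordinate keeps oscillating, and the oscillation pushes the other coordinate outward.

\smallskip
\noindent\emph{The mapping.} Put
\[
w(s)=\frac{|s|^{1+\nu}}{1+\nu},\qquad m(t)=\max\{1-e^{-t},0\},\qquad M(t)=\int_0^tm(v)\,dv,
\]
and define a $C^1$ function on $\R^2$ by
\[
K(t,s)=M(t+w(s))-M(t)-\tfrac12\min\{t,0\}^2.
\]
It is convex in $s$, because $M$ is convex and nondecreasing. It is concave in $t$, because $m$ is $1$-Lipschitz and
\[
\partial_tK(t,s)=\begin{cases}m(t+w(s))-t,&t\le0,\\ e^{-t}(1-e^{-w(s)}),&t\ge0.\end{cases}
\]
Hence $(-\partial_tK,\partial_sK)$ is monotone on $\R^2$. It is $\nu$-H\"older on bounded sets, since $\partial_sK=m(t+w(s))|s|^\nu\sgn s$. It vanishes exactly on $[0,\infty)\times\{0\}$. Therefore
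\[
Ax=-\partial_tK(t,s)\,u_1^*+\partial_sK(t,s)\,u_2^*,\qquad(t,s)=(\la x,u_1^*\ra,\la x,u_2^*\ra),
\]
is monotone and $\nu$-H\"older, with $Z=\{x:\la x,u_1^*\ra\ge0,\ \la x,u_2^*\ra=0\}$.

We start from $\xi_1=u_1^*+\sigma_1u_2^*$, where $\sigma_1\in[0,1]$ is chosen below. Then $\|x_1\|\le2^{p'-1}$. On $Z$ the functions $\phi(\cdot,x_1)$ and $\phi(\cdot,u_1)$ differ by a constant, so $\Pi_Zx_1=u_1$.

\smallskip
\noindent\emph{The recursion in coordinates.} If $\xi=\tau u_1^*+\sigma u_2^*$ with $\tau\ge1$, then $J^{-1}\xi=tu_1+su_2$, where
\[
t=\|\xi\|^{p'-r'}\tau^{r'-1},\qquad s=\|\xi\|^{p'-r'}|\sigma|^{r'-1}\sgn\sigma.
\]
Since $p'\ge r'$, we have
\begin{equation}\label{low}
t\ge\tau^{p'-1}\ge1,\qquad|s|\ge|\sigma|^{1/(r-1)},\qquad k(\xi):=m(t+w(s))\|\xi\|^{\nu(p'-r')}\ge\tfrac12.
\end{equation}
The function $\log k$ is uniformly continuous on the strip $\{\tau\ge1,\ |\sigma|\le1\}$. Indeed, $\log\|\xi\|$ is Lipschitz there, while $\log m(t+w(s))$ is continuous and tends to $0$, uniformly in $\sigma$, as $\tau\to\infty$.

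Put $\beta=\nu/(r-1)\in(0,1)$. By induction, $\xi_n=\tau_nu_1^*+\sigma_nu_2^*$ with $\tau_n\ge1$, and $x_n=t_nu_1+s_nu_2$, where
\begin{align}
\tau_{n+1}&=\tau_n+\lambda_ne^{-t_n}(1-e^{-w(s_n)})-\alpha_n(\tau_n-1),\label{tau}\\
\sigma_{n+1}&=\sigma_n-\lambda_nk(\xi_n)|\sigma_n|^\beta\sgn\sigma_n-\alpha_n(\sigma_n-\sigma_1).\label{sigma}
\end{align}
We have the a priori bound
\begin{equation}\label{log}
\tau_n\le3+(\log n)^{p-1}.
\end{equation}
To see this, take the last $i\le n$ with $\tau_i\le1+(\log n)^{p-1}$. The $i$th step increases $\tau$ by at most $1$. For $i<j<n$ we have $t_j\ge\log n$ by \eqref{low}, so the $j$th step increases $\tau$ by at most $1/n$.

\smallskip
\noindent\emph{The oscillation persists.} The function $f(v)=v^\beta-v$ is concave and positive on $(0,1)$, and its maximum there is less than $1$. Choose $v_+\in(\max f,1)$, and then $v_-\in(0,f(v_+))$ with $f(v_-)>v_-$. By concavity,
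\begin{equation}\label{trap}
f([v_-,v_+])\ \text{ is a compact subset of }\ (v_-,v_+).
\end{equation}
Put $\ell_n=(\lambda_nk(\xi_n))^{1/(1-\beta)}$ and $v_n=|\sigma_n|/\ell_n$. As a function of $\sigma_1\in[0,1]$, the number $v_1$ is continuous, vanishes at $0$, and exceeds $1$ at $\sigma_1=1$ if $N$ is large. Choose $\sigma_1$ so that $v_1=v_-$. We claim that, for large $N$,
\begin{equation}\label{claim}
|\sigma_n|\le1\quad\text{and}\quad v_-\le v_n\le v_+\qquad\text{for all }n.
\end{equation}

In this paragraph $o(1)$ denotes a quantity whose absolute value has a bound that is independent of $n$ and tends to $0$ as $N\to\infty$. Assume \eqref{claim} for some $n$. By \eqref{log} and \eqref{pow}, we have $\ell_n=o(1)$ and $\tau_{n+1}-\tau_n=o(1)$. Since $b\ge\kappa a$,
\[
\alpha_n\le\lambda_n^{1+\kappa}=\lambda_n^{r/(r-1-\nu)},\qquad\text{whereas}\qquad\ell_n\ge(\lambda_n/2)^{(r-1)/(r-1-\nu)}.
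\]
Thus $\alpha_n/\ell_n=o(1)$, and \eqref{sigma} becomes
\[
\sigma_{n+1}=-\ell_n\big(f(v_n)+o(1)\big)\sgn\sigma_n.
\]
In particular $|\sigma_{n+1}|\le1$ and $\|\xi_{n+1}-\xi_n\|=o(1)$. The uniform continuity of $\log k$, together with $\lambda_{n+1}/\lambda_n=1+o(1)$, gives $\ell_{n+1}/\ell_n=1+o(1)$. Hence $v_{n+1}=f(v_n)+o(1)$. By \eqref{trap}, this lies in $[v_-,v_+]$ once $N$ exceeds a bound that does not depend on $n$. This proves \eqref{claim}.

\smallskip
\noindent\emph{Conclusion.} Fix such an $N$. By \eqref{claim} and \eqref{low}, $|s_n|\ge c\lambda_n^{1/(r-1-\nu)}$, and so $w(s_n)\ge c\lambda_n^\kappa$. If $\{x_n\}$ is bounded, \eqref{tau} therefore gives
\[
\tau_{n+1}-\tau_n\ge\lambda_n\big(c\lambda_n^\kappa-\theta_n(\tau_n-1)\big).
\]
Suppose either that $b>\kappa a$ and $\{x_n\}$ is bounded, or that $b=\kappa a$ and $x_n\to u_1$, in which case $\tau_n\to1$. In both situations $\theta_n(\tau_n-1)/\lambda_n^\kappa\to0$. Since $\sum\lambda_n^{1+\kappa}\ge\sum\alpha_n=\infty$, we get $\tau_n\to\infty$, a contradiction. So (i) fails, and the orbit is unbounded if $b>\kappa a$.
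\end{proof}

\begin{corollary}\label{four}
Let $E=L_q(\mu)$, $1<q<\infty$, have dimension at least $3$, and let $J$ be the normalized duality mapping. For monotone mappings that are Lipschitz on bounded sets, statement \textup{(i)} of Theorem \ref{sharp} holds if and only if $a+b\le1$ and
\[
b<a\quad\text{when }q\le4,\qquad\qquad b<\frac{2a}{q-2}\quad\text{when }q>4.
\]
\end{corollary}

\begin{proof}
Take $p=2$ and $\nu=1$ in Theorem \ref{sharp}.
\end{proof}

Below the critical value of $r$ one can also work with square-summable steps, as in Theorem \ref{AMthm}. This applies, for instance, to Lipschitz mappings on $L_q$ or $W^m_q$ with $1<q<4$.

\begin{corollary}\label{square}
Let $E$ be smooth and $r$-uniformly convex, with $p\le r<2(1+\nu)$. Then Theorem \ref{main} remains true if \textup{(iii)} is replaced by the condition that $\{\lambda_n\}$ is nonincreasing and $\sum\lambda_n^2\le\epsilon_0$.
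\end{corollary}

\begin{proof}
Here $\omega(t)=t$, and $\epsilon_0\le1/4$ again ensures $\lambda_n\le1/2$. In \eqref{E1} we have $\omega_0=\lambda_1$, and $\omega_j=\lambda_{n_j}\le2\sum_{i\in W_{j-1}}\lambda_i^2$ for $j\ge1$. Hence $\sum_j\omega_j\le\sqrt{\epsilon_0}+2\epsilon_0$. For small $\epsilon_0$, \eqref{E1} gives $\mathcal E_n\le1$, which is what the induction in Part 1 requires. It also gives $\mathcal E_n\to0$, by Kronecker's lemma. Part 2 is unchanged.
\end{proof}

\begin{remark}
Strong monotonicity cannot simply be deleted from Theorem \ref{AMthm}. Take $q=6$, $p=2$, $\nu=1$, $a=0.55$ and $b=0.4$. The parameters \eqref{pow} satisfy conditions (i)--(iii) of that theorem, but $\kappa=1/2$ and $b>\kappa a$. By Theorem \ref{sharp}, a single monotone mapping, Lipschitz on bounded sets, has unbounded orbits that start in a fixed ball and use arbitrarily small steps. Hence the extension to bounded maximal monotone mappings stated in \cite[Corollary 3.7]{AM} cannot hold with a step-size bound that is uniform over bounded sets of initial points.
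\end{remark}

\begin{remark}
Parameters satisfying Theorem \ref{main} exist in every smooth and uniformly convex space. For large $N$ one may take $\lambda_n=(n+N)^{-1/2}$ and $\theta_n=\sup_{i\ge n}\omega(\lambda_i)^{1/2}$. We do not claim that the gauge (a) is optimal, and we do not know whether the logarithm in the gauge (b) is needed when $r=2(1+\nu)$. That logarithm has no effect on the power parameters \eqref{pow}, for which Theorem \ref{sharp} covers all cases.
\end{remark}

\end{document}
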